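# The Generalization Bound of He, Liu and Tao without PAC-Bayes: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Liu and Tao (2019) bounded the generalization error of stochastic gradient descent (SGD) in terms of the ratio of batch size to learning rate. Their proof applies McAllester's PAC-Bayes theorem to the stationary distribution of a diffusion model of SGD. This paper gives a proof that needs no prior, no Kullback–Leibler divergence and no change of measure. The stationary distribution is determined by population quantities, so Hoeffding's inequality applies to it directly. The published bound then follows from $\log x\le x-1$, with its exact constants and by way of a sharper, dimension-free bound. We also treat the stronger statement in which the Hessian, the noise covariance and the hyper-parameters may depend on the training sample. It follows from one substitution in a Gaussian integral. All proofs, including that of Hoeffding's inequality, are given in full.

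## 1 Introduction

The batch size and the learning rate of SGD affect how well a trained network generalizes. To explain this, He, Liu and Tao [5] model SGD near a minimum as an Ornstein–Uhlenbeck process and bound the generalization error of its stationary distribution. They compute the Kullback–Leibler (KL) divergence of this distribution from a Gaussian prior and insert it into the PAC-Bayes theorem of McAllester [10]. All of the concentration argument lies inside that cited theorem.

We prove their main result, [5, Theorem 1], without this machinery. The proof starts from an observation about the model:

> The stationary distribution is fixed before the sample is drawn, so its empirical risk is an average of independent bounded variables.

Hoeffding's inequality therefore controls the generalization error. A second observation finishes the proof:

> The trace, determinant and dimension terms of the bound add up to $2\sum_i(\sigma_i-1-\log\sigma_i)\ge0$, where the $\sigma_i$ are the eigenvalues of the stationary covariance.

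The PAC-Bayes proof yields more than the theorem states, since it also allows the covariance to be chosen after seeing the sample. So that nothing is lost, we give a separate short proof of that version. It is a compressed form of known PAC-Bayes ideas, and the proof of the main theorem does not use it.

Section 2 fixes the setting, and Section 3 states the results. Section 4 compares the proofs, Section 5 discusses earlier work, and Section 6 concludes. Background is in Appendix A and the proofs are in Appendix B.

## 2 Preliminaries

**Generalization error.** The training sample $T$ consists of $N\ge1$ independent examples $(X_n,Y_n)$ with common distribution $\mathcal D$. For a parameter $\theta\in\mathbb R^d$, let $l_n(\theta)=l(F_\theta(X_n),Y_n)$ be the loss of the hypothesis $F_\theta$ on the $n$-th example. The expected risk, the empirical risk and the generalization error are

$$
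\mathcal R(\theta)=\mathbb E\,l_1(\theta),\qquad
\hat{\mathcal R}(\theta)=\frac1N\sum_{n=1}^N l_n(\theta),\qquad
\Delta(\theta)=\mathcal R(\theta)-\hat{\mathcal R}(\theta).
$$

We write $\mathcal R(Q)$, $\hat{\mathcal R}(Q)$ and $\Delta(Q)$ for their averages over $\theta\sim Q$.

The loss is jointly measurable and takes values in $[0,1]$. This normalization is implicit in [5], where it is a hypothesis of the cited theorem of McAllester. With no restriction on the loss, the bound is false (Appendix A.1).

**The model of SGD.** Let $\eta$ be the learning rate and $|S|$ the batch size, and put $\varepsilon=\eta/|S|$. The model of [5, Section 3.1] involves two matrices.

- $A$ is the Hessian of the *expected* risk at its minimizer, which is taken as the origin [5, eq. (14)]. It is symmetric, and it is positive definite since the bound involves $A^{-1}$.
- $C=BB^\top$ is the covariance under $\mathcal D$ of the gradient on one example, taken to be constant in $\theta$ [5, eqs. (10)–(11)].

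Near the minimizer, SGD is modelled by the process

$$
\mathrm d\theta(t)=-A\theta(t)\,\mathrm dt+\sqrt\varepsilon\,B\,\mathrm dW(t), \tag{1}
$$

where $W$ is a standard Brownian motion independent of $\theta(0)$ [5, eqs. (13) and (24)]. The output distribution $Q$ of SGD is, by definition, the stationary distribution of (1).

The matrices $A$ and $C$ depend on the loss and on $\mathcal D$, and $\eta$ and $|S|$ are constants. None of them depends on $T$. Section 3.2 removes this restriction.

## 3 Theoretical Results

### 3.1 The Generalization Bound for SGD

Throughout, $-\log 0=+\infty$.

**Theorem 1.** *The process (1) has a unique stationary distribution $Q=\mathcal N(0,\Sigma)$, and*

$$
\Sigma A+A\Sigma=\frac{\eta}{|S|}C. \tag{2}
$$

*For every $\delta\in(0,1)$, with probability at least $1-\delta$ over $T$,*

$$
\mathcal R(Q)-\hat{\mathcal R}(Q)\le\sqrt{\frac{\log(1/\delta)}{2N}}, \tag{3}
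$$

*and consequently*

$$
\mathcal R(Q)\le\hat{\mathcal R}(Q)+\sqrt{\frac{\frac{\eta}{|S|}\operatorname{tr}(CA^{-1})-2\log\det\Sigma-2d+4\log\frac1\delta+4\log N+8}{8N-4}}. \tag{4}
$$

Statements (2) and (4) are [5, Theorem 1]. In the proof, we read off $\Sigma$ in an eigenbasis of $A$, apply Hoeffding's inequality to the loss averaged over $Q$, and compare (3) with (4). Appendix B.1 gives these three steps.

### 3.2 A Sample-Dependent Version of the Bound

One may wish to compute $A$ and $C$ from the sample, or to tune $\eta$ and $|S|$ on it. The proof of (3) then no longer applies, but (4) remains true.

**Theorem 2.** *For every $\delta\in(0,1)$, with probability at least $1-\delta$ over $T$, all nondegenerate Gaussian distributions $Q=\mathcal N(\mu,\Sigma)$ simultaneously satisfy*

$$
(2N-1)\,\Delta(Q)^2\le\frac{\|\mu\|^2+\operatorname{tr}\Sigma-\log\det\Sigma-d}{2}+\log\frac{\sqrt{2N}}{\delta}. \tag{5}
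$$

*On this event, (4) holds for the stationary distribution of (1) for all choices of $A$, $C$, $\eta$ and $|S|$ at once.*

The proof is in Appendix B.2. The theorem also covers a process centred at a sample-dependent point $\mu$, such as a minimizer of $\hat{\mathcal R}$. In that case $2\|\mu\|^2$ is added to the numerator of (4). Appendix A.1 shows that this term cannot simply be dropped.

### 3.3 An Explicit Form of the Bound

The covariance $\Sigma$ can be eliminated from (4).

**Corollary 1.** *Whenever (2) and (4) hold, so does*

$$
\mathcal R(Q)\le\hat{\mathcal R}(Q)+\sqrt{\frac{\frac{\eta}{2|S|}\operatorname{tr}(CA^{-1})+d\log\frac{2|S|}{\eta}-\log\det(CA^{-1})-d+2\log\frac1\delta+2\log N+4}{4N-2}}. \tag{6}
$$

This is [5, Theorem 2]. The derivation there uses $A\Sigma=\Sigma A$. That identity does not follow from the symmetry of the two matrices, and by (2) it forces $A$ and $C$ to commute. The proof in Appendix B.3 needs no such condition.

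**Role of the hyper-parameters.** The right side of (3) does not involve $|S|/\eta$. In the model as stated, the dependence of (4) and (6) on this ratio therefore enters only through a nonnegative term added to a bound that is already valid. This remark does not apply to the setting of Theorem 2, and it has no bearing on the experiments in [5].

## 4 Comparison of the Proofs

A fair comparison must include the proof of the PAC-Bayes theorem, and should use a modern one. The shortest earlier route to (4) that we know runs as follows.

1. Deduce $\mathbb E\,e^{(2N-1)\Delta(\theta)^2}\le\sqrt{2N}$ from Hoeffding's lemma [14, Theorem 2.6].
2. Integrate over a prior, change measure, and apply the inequalities of Markov and Jensen, as in [6].
3. Compute the KL divergence between two Gaussians and insert the stationary covariance, as in [5].

Table 1 lists what each argument needs.

*Table 1: Ingredients of the proofs, with cited results unfolded.*

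| Ingredient | PAC-Bayes route | Theorem 1 | Theorem 2 |
|---|---|---|---|
| Stationary covariance and its trace | yes | yes | yes |
| Hoeffding's lemma or inequality | yes | yes | yes |
| Exponential moment of $\Delta^2$ | yes | no | a scalar Gaussian integral instead |
| Integration over a prior | yes | no | yes |
| Change-of-measure inequality | yes | no | one substitution, then Jensen |
| Gaussian KL divergence | yes | no | from the same substitution |
| Jensen's inequality for $\Delta^2$ | yes | no | no |

The proof of Theorem 1 keeps the first two ingredients and replaces the other five by $\log x\le x-1$. For Theorem 2 the saving is smaller: steps are merged, but the mechanism is still that of PAC-Bayes.

## 5 Related Work

The Ornstein–Uhlenbeck model of constant-step SGD and equation (2) appear in Mandt, Hoffman and Blei [8]. Our calculation of $\Sigma$ is the classical one, which [5] also reproduces, written in an eigenbasis. The bound (4) is due to He, Liu and Tao [5]. Later work carries their method to federated learning [15] and, with a posterior centred at a learned optimum, to reinforcement learning from human feedback [13]. Both keep the PAC-Bayes step.

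It is textbook material that Hoeffding's inequality [7] suffices for a predictor fixed in advance; see Alquier [1, Section 1.1]. Our contribution is to observe that [5, Theorem 1] is a statement of this kind and that its bound exceeds Hoeffding's. We are not aware of an earlier proof of it along these lines.

We claim no novelty for inequality (5). Maurer [9] halved the $\log N$ term in McAllester's bound [10]. Hellström and Durisi [6] prove a bound of the same form for sub-Gaussian losses, with a slightly different choice of constants. Averaging over the Chernoff parameter is the method of mixtures [12], and Chugg, Wang and Ramdas [3, Corollary 4.3] use a Gaussian mixture to obtain a McAllester-type bound. Their argument is the closest to Appendix B.2. Our substitution followed by Jensen's inequality is the Gaussian case of the Donsker–Varadhan inequality [4], applied jointly to the weights and the Chernoff parameter. The determinant inequality in Appendix B.3 is due to Ostrowski and Taussky [11].

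## 6 Conclusion

The main theorem of [5] follows from the stationary covariance of a linear diffusion, Hoeffding's inequality and $\log x\le x-1$. This argument also gives a sharper bound that does not depend on the dimension. A PAC-Bayes argument enters only when the coefficients of the diffusion are allowed to depend on the sample, and it then reduces to one Gaussian integral.

## References

[1] P. Alquier. User-friendly introduction to PAC-Bayes bounds. *Foundations and Trends in Machine Learning*, 17(2):174–303, 2024.

[2] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[3] B. Chugg, H. Wang, and A. Ramdas. A unified recipe for deriving (time-uniform) PAC-Bayes bounds. *Journal of Machine Learning Research*, 24, 2023. arXiv:2302.03421.

[4] M. D. Donsker and S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. *Communications on Pure and Applied Mathematics*, 28:1–47, 1975.

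[5] F. He, T. Liu, and D. Tao. Control batch size and learning rate to generalize well: Theoretical and empirical evidence. In *Advances in Neural Information Processing Systems*, pages 1143–1152, 2019.

[6] F. Hellström and G. Durisi. Generalization bounds via information density and conditional information density. arXiv:2005.08044.

[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[8] S. Mandt, M. D. Hoffman, and D. M. Blei. Stochastic gradient descent as approximate Bayesian inference. *Journal of Machine Learning Research*, 18, 2017. arXiv:1704.04289.

[9] A. Maurer. A note on the PAC Bayesian theorem. arXiv:cs/0411099, 2004.

[10] D. A. McAllester. PAC-Bayesian model averaging. In *Conference on Computational Learning Theory*, 1999.

[11] A. M. Ostrowski and O. Taussky. On the variation of the determinant of a positive definite matrix. *Indagationes Mathematicae*, 13:383–385, 1951.

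[12] H. Robbins. Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics*, 41:1397–1409, 1970.

[13] K. Tang, Y. Chen, and F. He. Generalisation of RLHF under reward shift and clipped KL regularisation. arXiv:2602.21765, 2026.

[14] M. J. Wainwright. *High-Dimensional Statistics*. Cambridge University Press, 2019.

[15] Scaling law analysis in federated learning: How to select the optimal model size? arXiv:2511.12188, 2025.

## A Background

### A.1 The Assumptions on the Loss and the Centre

The two examples below explain the form of our statements. The proofs do not use them.

**The loss must be normalized.** Let $C$ be positive definite, and let $X\sim\mathcal N(0,C)$ and $Y\sim\mathcal N(0,1)$ be independent. Take the loss $\frac12\theta^\top A\theta+\theta^\top X+MY$. Its expected risk is exactly quadratic and its gradient is exactly Gaussian with covariance $C$, as in [5]. The square root in (4) does not depend on $M$, whereas $\Delta(Q)=-\frac MN\sum_nY_n$. So (4) fails with probability tending to $1/2$ as $M\to\infty$.

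**A sample-dependent centre must be paid for.** Let $d=2N$, let $X$ be uniform on $\{1,\dots,d\}$, and take the loss $\mathbf 1\{\theta_X\le0\}$. Put $\mu_x=3$ if $x$ occurs in the sample and $\mu_x=-3$ otherwise. For $Q=\mathcal N(\mu,I)$, every sample gives $\Delta(Q)\ge\frac12\Phi(3)-\Phi(-3)>0.49$, where $\Phi$ is the standard normal distribution function. So (5) without the term $\|\mu\|^2$ fails for large $N$.

### A.2 Hoeffding's Inequality

We include the standard proof (cf. [2, Chapter 2]).

**Lemma 1** (Hoeffding [7]). *Let $U_1,\dots,U_N$ be i.i.d. in $[0,1]$, with mean $m$ and average $\bar U$. For all $\lambda\in\mathbb R$ and $r>0$,*

$$
\mathbb E\,e^{\lambda(m-\bar U)}\le e^{\lambda^2/(8N)},\qquad \mathbb P(m-\bar U>r)\le e^{-2Nr^2}.
$$

*Proof.* Let $\psi(s)=\log\mathbb E\,e^{s(m-U_1)}$, so that $\psi(0)=\psi'(0)=0$. The second derivative $\psi''(s)$ is the variance of $U_1$ under the probability measure with density proportional to $e^{-sU_1}$. It is at most $1/4$, because $|U_1-\frac12|\le\frac12$. Hence $\psi(s)\le s^2/8$, and independence gives

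$$
\mathbb E\,e^{\lambda(m-\bar U)}=e^{N\psi(\lambda/N)}\le e^{\lambda^2/(8N)}.
$$

Markov's inequality with $\lambda=4Nr$ gives the tail bound. □

## B Proofs

### B.1 Proof of Theorem 1

*Step 1: the covariance.* Choose orthonormal coordinates in which $A=\operatorname{diag}(a_1,\dots,a_d)$, with all $a_i>0$. The solution of (1) is

$$
\theta_i(t)=e^{-a_it}\theta_i(0)+\sqrt\varepsilon\int_0^te^{-a_i(t-s)}\,\mathrm d(BW)_i(s).
$$

The second terms form a centred Gaussian vector, independent of $\theta(0)$, with covariances

$$
\varepsilon C_{ij}\int_0^te^{-(a_i+a_j)s}\,\mathrm ds=\bigl(1-e^{-(a_i+a_j)t}\bigr)\Sigma_{ij},
\qquad\text{where }\ \Sigma_{ij}:=\frac{\varepsilon C_{ij}}{a_i+a_j}.
$$

So $\theta(t)$ converges in law to $Q=\mathcal N(0,\Sigma)$ from every initial law, and it has law $Q$ at all times if $\theta(0)$ does. Thus $Q$ is the unique stationary distribution. The formula for $\Sigma_{ij}$ is (2) written entry by entry. Summing it over $i=j$ gives

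$$
2\operatorname{tr}\Sigma=\varepsilon\operatorname{tr}(CA^{-1}). \tag{7}
$$

*Step 2: concentration.* Since $Q$ does not depend on $T$, the variables $U_n=\mathbb E_{\theta\sim Q}\,l_n(\theta)$ are i.i.d. in $[0,1]$. Their mean is $\mathcal R(Q)$ and their average is $\hat{\mathcal R}(Q)$. Lemma 1 with $r=\sqrt{\log(1/\delta)/(2N)}$ gives (3).

*Step 3: comparison.* Let $\sigma_1,\dots,\sigma_d$ be the eigenvalues of $\Sigma$. By (7) and $\log x\le x-1$,

$$
\varepsilon\operatorname{tr}(CA^{-1})-2\log\det\Sigma-2d=2\sum_{i=1}^d(\sigma_i-1-\log\sigma_i)\ge0.
$$

The fraction in (4) is therefore at least $4\log(1/\delta)/(8N)=r^2$, so (3) implies (4). □

### B.2 Proof of Theorem 2

Let $(z,g)$ be a standard Gaussian vector in $\mathbb R^d\times\mathbb R$, independent of $T$. Put $c=\sqrt{4N-2}$ and

$$
Z=\mathbb E_{z,g}\,e^{cg\Delta(z)}.
$$

By Tonelli's theorem and Lemma 1 with $U_n=l_n(z)$ and $\lambda=cg$,

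$$
\mathbb E_TZ\le\mathbb E_g\,e^{c^2g^2/(8N)}=\Bigl(1-\frac{c^2}{4N}\Bigr)^{-1/2}=\sqrt{2N}.
$$

By Markov's inequality, $Z\le\sqrt{2N}/\delta$ with probability at least $1-\delta$. Fix a sample for which this holds.

Take any nondegenerate $Q=\mathcal N(\mu,\Sigma)$ and any $b\in\mathbb R$. In the integral defining $Z$, substitute $(\mu+\Sigma^{1/2}z,\;b+g)$ for $(z,g)$. Writing $\theta=\mu+\Sigma^{1/2}z$, we get

$$
Z=\sqrt{\det\Sigma}\;\mathbb E_{z,g}\exp\Bigl(c(b+g)\Delta(\theta)+\frac{\|z\|^2-\|\theta\|^2}{2}+\frac{g^2-(b+g)^2}{2}\Bigr).
$$

Here $\theta$ has law $Q$ and is independent of $g$. Jensen's inequality therefore gives

$$
\log Z\ge\frac12\log\det\Sigma+cb\,\Delta(Q)+\frac{d-\|\mu\|^2-\operatorname{tr}\Sigma}{2}-\frac{b^2}{2}.
$$

For $b=c\,\Delta(Q)$, the two terms containing $b$ sum to $(2N-1)\Delta(Q)^2$. This proves (5).

To obtain (4), set $\mu=0$, multiply (5) by $4$, and use (7) and $2\log(2N)\le4\log N+8$. If $\Sigma$ is singular, the right side of (4) is infinite and there is nothing to prove. □

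### B.3 Proof of Corollary 1

If $C$ is singular, the right side of (6) is infinite. Otherwise $H=\varepsilon C/2$ is positive definite, and by (2) it is the symmetric part of $A\Sigma$. Hence

$$
H^{-1/2}A\Sigma H^{-1/2}=I+J
$$

with $J$ real and skew-symmetric. The nonzero eigenvalues of $J$ come in pairs $\pm\mathrm i\beta_k$ with $\beta_k$ real, so $\det(I+J)=\prod_k(1+\beta_k^2)\ge1$. Thus $\det(A\Sigma)\ge\det H$, that is,

$$
-\log\det\Sigma\le d\log\frac2\varepsilon-\log\det(CA^{-1}).
$$

Inserting this into (4) and halving the numerator and the denominator gives (6). □
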